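\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nE}{\mathsf{e}}
\newcommand{\nN}{\mathsf{n}}
\newcommand{\nW}{\mathsf{w}}
\newcommand{\nS}{\mathsf{s}}
\newcommand{\nP}{\mathsf{p}}
\newcommand{\nQ}{\mathsf{q}}

\begin{document}
\title{The Time Cost of Minimum Agent Consensus Control in the Evolutionary Prisoner's Dilemma on a Toroidal Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the prisoner's dilemma with synchronous stochastic imitation on the $N\times N$ toroidal grid, for the payoffs under which Chen and Yu proved that four fixed cooperators lead almost surely to total cooperation. We ask how long this takes, and how much time further fixed nodes can save. Let $\tau(k)$ be the worst-case expected time under the best placement of at most $k$ fixed cooperators. One payoff inequality separates two laws. Under high temptation, $\ln\tau(k)$ has order $\min\{N^2,N^3/k\}$ for all $4\le k<N^2$. Thus four nodes need time exponential in the population size, and polynomial time requires fixing every node. Under low temptation and for $4\le k\le N^2/2$, $\ln\tau(k)$ has order at most $\min\{N^2,N^4/k^2\}+\ln\ln N$. This order is exact when the imitation probability is a sufficiently small constant, and a polynomial deadline then costs $\Theta(N^2/\sqrt{\ln N})$ fixed nodes. In the two cases where the order is exact we also allow the controlled nodes to move, and show that the optimal time falls from $e^{\Theta(N^2)}$ to $O(N)$ at a budget of order $N$.
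\end{abstract}

\section{Introduction}

Whether a few committed individuals can make a selfish population cooperate is a basic question about social behavior. Spatial evolutionary games, which go back to Nowak and May \cite{NM}, give it a precise form. Riehl and Cao \cite{RC} posed the Minimum Agent Consensus Control (MACC) problem, which asks for the fewest players whose strategies must be fixed so that all others eventually follow. Como, Durand and Fagnani \cite{CDF} studied a similar targeting problem for super-modular games.

For stochastic imitation on the toroidal grid, Chen and Yu \cite{CY} found an answer that does not depend on the population size. In a wide class of prisoner's dilemmas, four fixed cooperators suffice and three do not. They also observed that additional fixed cooperators can destroy convergence. Their proof constructs one favorable trajectory, and on an $N\times N$ grid it bounds the expected time by $e^{O(N^4)}$. This leaves a natural question: \emph{how many fixed cooperators are needed if cooperation must be reached by a deadline?}

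Absorption times are known in other settings. Cooper, Dyer and Mohanaraj \cite{CDM} analyzed uncontrolled proportional imitation on cycles and complete graphs. Nakajima and Masuda \cite{NaM} found fast and exponentially slow regimes for a well-mixed Moran process with zealots, and Cardillo and Masuda \cite{CM} studied critical masses of zealots. Zino, Como and Fagnani \cite{ZCF} related spreading time to control effort for a contagion-type evolutionary process, and Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT1,DOT2} did so for epidemics. Survival results for other update rules on lattices appear, for example, in \cite{EL}. These results do not cover imitation on the two-dimensional grid, which is not monotone and does not reduce to a birth-death chain. We know of no earlier exponential lower bound for its control time.

The contribution of this paper has two parts. Both concern the prisoner's dilemmas covered by the four-node theorem of \cite{CY}.

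First, we determine the trade-off between the number $k$ of fixed cooperators and the optimal expected time $\tau(k)$. It depends on whether a defector with two cooperating neighbors earns more than a cooperator with three. If so, $\ln\tau(k)=\Theta(\min\{N^2,N^3/k\})$ for $4\le k<N^2$ and for the whole class of imitation rules in \cite{CY}. If not, $\ln\tau(k)=O(\min\{N^2,N^4/k^2\}+\ln\ln N)$ for $4\le k\le N^2/2$ and the same class, and we prove the matching lower bound for a small constant imitation probability. The lower bounds hold for every placement of the fixed nodes. For $k\ge4N$, the optimal orders are attained by parallel walls in the first case and by a square mesh of walls in the second.

Second, under the hypotheses of these lower bounds, we let a controller move its $k$ nodes using full feedback. For $k$ between $4$ and a small multiple of $N$, the time remains $e^{\Theta(N^2)}$. With $3N$ moving nodes it is $\Theta(N)$, whereas $3N$ fixed nodes still need $e^{\Theta(N^2)}$.

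Section~\ref{model} describes the model. Section~\ref{fixed} treats fixed nodes, Section~\ref{moving} treats moving nodes, and Section~\ref{concl} concludes. The appendices prove the local estimate behind the lower bounds.

\section{Stochastic Evolutionary Game with Fixed Nodes}\label{model}

\subsection{Toroidal grid}

The nodes are the points of $(\mathbb Z/N\mathbb Z)^2$, each adjacent to its four nearest neighbors. Let $B(x,r)$ be the set of nodes within graph distance $r$ of $x$, and let $\Lambda(x,r)=x+[-r,r]^2$. For a node set $W$, let $\partial W$ be the set of nodes outside $W$ with a neighbor in $W$.

Deleting the wrap-around edges gives the \emph{planar grid}. We use the following consequence of the edge-isoperimetric inequality \cite{BL}: in the planar grid,
\begin{equation}\label{iso}
\text{at least $\sqrt{|W|}$ edges leave $W$ if $|W|\le N^2/2$.}
\end{equation}

\subsection{Game and imitation rule}

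We follow the stochastic evolutionary game (SEG) of \cite{CY}. Each node either cooperates or defects. With $i$ cooperating neighbors, a cooperator and a defector earn respectively
\[
c_i=ip_1+(4-i)p_2,\qquad d_i=ip_3+(4-i)p_4 .
\]
Throughout we assume
\begin{equation}\label{pd}
p_3>p_1>p_4>p_2,\qquad c_2>d_1,\qquad c_3\ne d_2 .
\end{equation}
These are the prisoner's dilemmas of \cite[Theorem 4.1]{CY}. We speak of \emph{high temptation} if $c_3<d_2$, that is, if $3p_1+p_2<2p_3+2p_4$, and of \emph{low temptation} if $c_3>d_2$.

A set $Z$ of \emph{fixed} nodes always cooperates. The other nodes are \emph{free}. At each time step, every free node picks a uniformly random neighbor, and it may copy that neighbor only if the neighbor earns strictly more. We always assume the following.

\textbf{(A1)} Given the past, the nodes update independently, and a node that has picked a better-earning neighbor copies it with probability at least $\delta>0$.

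The copying probability may depend on the payoffs, the node and the history. For the lower bounds under low temptation we use a special case.

\textbf{(A2)} The copying probability is a constant $\theta=\delta$.

Say that $y$ \emph{beats} $x$ if they are neighbors with different strategies and $y$ earns more. Let $r(x)$ be the number of nodes that beat $x$. A free node satisfies
\begin{equation}\label{rate}
\delta r(x)/4\le\Prob(x\text{ switches}\mid\text{past})\le r(x)/4,
\end{equation}
and under (A2) this probability equals $\theta r(x)/4$.

Consider a cooperator with $i\le3$ cooperating neighbors next to a defector with $j\ge1$ cooperating neighbors. By \eqref{pd}, one of them beats the other. Under low temptation the cooperator wins exactly when $i>j$. Under high temptation it wins exactly when $i>j=1$. Two facts follow.

\textbf{(F1)} A beaten defector has at most two cooperating neighbors. Every defector stays a defector with probability at least $1/2$.

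\textbf{(F2)} Under high temptation, call a defector \emph{firm} if it has at least two cooperating neighbors. A firm defector beats all of them and does not switch. Every defector stays with probability at least $3/4$.

\subsection{Control time}

Let $T_C$ be the first time at which all nodes cooperate, and put
\[
\tau(k)=\min_{|Z|\le k}\ \max_{\text{initial strategies}}\E\,T_C .
\]
By \cite[Proposition 4.2]{CY}, at most three fixed cooperators never produce total cooperation when $N\ge4$ and all free nodes initially defect. Hence $\tau(k)=\infty$ for $k\le3$.

Below, $N$ is sufficiently large in terms of $\delta$. The positive constants $\kappa,K$, which may change from line to line, and the constants in $O,\Omega,\Theta$ depend only on $\delta$.

\section{Control Time of SEG with Fixed Nodes}\label{fixed}

\begin{theorem}[Control time under high temptation]\label{th:high}
Assume \eqref{pd}, (A1) and $3p_1+p_2<2p_3+2p_4$. Then, for $4\le k<N^2$,
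\[
\ln\tau(k)=\Theta\big(\min\{N^2,\;N^3/k\}\big).
\]
\end{theorem}

\begin{theorem}[Control time under low temptation]\label{th:low}
Assume \eqref{pd}, (A1) and $3p_1+p_2>2p_3+2p_4$. Then, for $4\le k\le N^2/2$,
\[
\ln\tau(k)=O\big(\min\{N^2,\;N^4/k^2\}+\ln\ln N\big).
\]
There is an absolute constant $\theta_0>0$ such that $O$ can be replaced by $\Theta$ if (A2) holds with $\theta\le\theta_0$.
\end{theorem}

The proofs are in Subsections~\ref{pfhigh} and~\ref{pflow}.

\begin{remark}
Take $(p_1,p_2,p_3,p_4)=(1,0,b,\gamma)$ with $\gamma>0$ and $1<b<2-3\gamma$. The temptation is low for $b+\gamma<3/2$ and high for $b+\gamma>3/2$. Four fixed nodes solve the MACC problem on both sides. Yet for every rule satisfying (A1), a vanishing fraction of fixed nodes achieves polynomial time on the first side, while nothing short of the whole population does so on the second.
\end{remark}

Let $k^*(T)$ be the least $k$ with $\tau(k)\le T$.

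\begin{corollary}[MACC with a deadline]\label{cor}
Assume \eqref{pd} and (A1). Then $k^*(T)=4$ for $\ln T\ge KN^2$. Moreover:

i) Under high temptation, $k^*(T)=N^2$ for $\ln T\le\kappa N$, and $k^*(T)=\Theta(N^3/\ln T)$ for $KN\le\ln T\le\kappa N^2$.

ii) Under low temptation and (A2) with $\theta\le\theta_0$, we have $k^*(T)=\Theta(N^2/\sqrt{\ln T})$ for $K\ln\ln N\le\ln T\le\kappa N^2$.
\end{corollary}
\begin{IEEEproof}
Solve the bounds of the two theorems for $k$, and use $\tau(3)=\infty$ and $\tau(N^2)=0$.
\end{IEEEproof}

\textbf{Open Problem:} Does the lower bound in Theorem~\ref{th:low} hold under (A2) for every $\theta\in(0,1]$?

\subsection{Trajectories with few prescribed updates}

As in \cite{CY}, we reach cooperation by first letting all free nodes defect and then removing the defectors row by row. The new point is to count only the updates that must be prescribed. By \eqref{rate} and (F1), telling a beaten free node to switch, or a defector to stay, succeeds with probability at least $\delta/4$.

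Call $Z$ \emph{closed} if every free node has at most one fixed neighbor. Call a fixed node \emph{isolated} if it has no fixed neighbor. We say that $Z$ is \emph{regular} if either

(a) $Z$ is a union of full rows and columns, or

(b) $Z$ is closed and, when the temptation is low, has no isolated node.

The next lemma is a local form of the two-step moves in \cite{CY}.

\begin{lemma}\label{local}
Let $Z$ be regular, and let $y$ be a free cooperator with a defecting neighbor. Two steps of prescribed updates inside $B(y,3)$ suffice to strictly enlarge the set of defectors in $B(y,3)$. Hence $y$ can be made to defect within $48$ steps.
\end{lemma}
\begin{IEEEproof}
Write $B=B(y,3)$. Defectors in $B$ are told to stay unless stated otherwise. If some free cooperator in $B$ is beaten, let it switch, and we are done. So suppose that every free cooperator in $B$ beats all its defecting neighbors. Then $y$ has $i\in\{2,3\}$ cooperating neighbors.

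Call a cooperating neighbor of $y$ \emph{useful} unless it is an isolated fixed node. At most one neighbor of $y$ is such a node. The other neighbors are consecutive around $y$, and they include a defector and a useful cooperator. So we can choose coordinates in which $x=(0,0)$ defects, $y=(0,1)$, and $(1,1)$ is useful. Put $x^\pm=(\pm1,0)$ and $y^\pm=(\pm1,1)$.

We claim that if $y^\pm$ is useful and $x^\pm$ defects, then $x^\pm$ is beaten. This is clear if $y^\pm$ is free. Suppose it is fixed. In case (a) its column would be fixed, which is impossible as $x^\pm$ defects. In case (b), $y^\pm$ has at least two cooperating neighbors, so it beats $x^\pm$ if $x^\pm$ has no other cooperating neighbor. Any other cooperating neighbor of $x^\pm$ is free and lies in $B$, so it beats $x^\pm$.

In the first step, let the beaten defectors among $x^\pm$ switch. No other node of $B$ changes. Now $x$ has at least two cooperating neighbors, and at least three if $i=3$ and the temptation is low. Thus $x$ beats $y$. Each switched node has at most two cooperating neighbors by (F1), so $x$ beats it too. In the second step, let $y$ and the switched nodes copy $x$. This proves the first assertion. The second follows from $|B|=25$.
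\end{IEEEproof}

A \emph{cell} is a connected component of the free nodes.

\begin{lemma}\label{fill}
Let $Z$ be regular, let $G$ be a cell, and let $W_0\subseteq G$ consist of defectors. Suppose every node of $G$ is joined to $W_0$ by a path in $G$ of length at most $\ell$. Then all of $G$ defects within $O(\ell)$ steps with probability at least $e^{-O(|G|+\ell|\partial G|)}$.
\end{lemma}
\begin{IEEEproof}
Let $W\subseteq G$ consist of defectors. Since $|B(y,6)|=85$, we can split $\partial W\setminus Z$ into $85$ classes such that the balls $B(y,3)$ in each class are disjoint. Treat the classes in turn, each for $48$ steps, applying Lemma~\ref{local} in parallel at the nodes of the class that still cooperate. Tell all other defectors within distance $4$ of $\partial W$ to stay. The remaining nodes of $W$ have only defecting neighbors throughout, so they need no prescription.

Thus $W\cup(\partial W\setminus Z)$ defects after $O(1)$ steps with probability $e^{-O(|\partial W|)}$. Iterate this $\ell$ times from $W_0$. Each free node lies in at most one of the successive boundaries, so their sizes sum to at most $|G|+\ell|\partial G|$.
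\end{IEEEproof}

In a long thin cell, Lemma~\ref{fill} is too costly when $W_0$ is a single node. The next lemma supplies a better starting set.

\begin{lemma}\label{row}
Under high temptation, let $Y$ be a full row of free nodes adjacent to a full row of fixed nodes. If $Y$ contains a defector at time $0$, then all of $Y$ defects at time $t_1=\lceil8N/\delta\rceil$ with probability at least $e^{-O(N)}$.
\end{lemma}
\begin{IEEEproof}
Realize the process by independent uniform variables $U(x,t)\in[0,1]$: node $x$ defects at time $t+1$ exactly when $U(x,t)$ is at most its conditional probability of doing so. A defector of $Y$ with a cooperating neighbor $x\in Y$ is firm, and $x$ then switches if $U(x,t)\le\delta/4$.

For an arc $I=(x_1,\dots,x_\ell)$ of $Y$, listed from left to right, and a time $s$, put $\sigma_0=s$ and
\[
\sigma_i=1+\min\{t\ge\sigma_{i-1}:U(x_i,t)\le\delta/4\}.
\]
Then $\sigma(I,s):=\sigma_\ell$ is nondecreasing in $U$ and has mean $s+4\ell/\delta$.

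A \emph{gap} is an arc of cooperators with a defector at each end. If $I$ is a gap at time $s$, then $x_i$ defects at some time in $(s,\sigma_i]$. This follows by induction on $i$, since once the left neighbor of $x_i$ defects, it stays firm as long as $x_i$ cooperates.

A node $x\in Y$ that turns to cooperation at time $s+1$ has $U(x,s)>3/4$, and both its neighbors in $Y$ defect at time $s$. So a maximal arc of such nodes is either $Y$ or a gap at time $s+1$. Consequently, all of $Y$ defects at time $t_1$ unless one of the following events occurs, where $0\le s<t_1$ and $I$ is a proper arc.
\begin{itemize}
\item $E_0$: some initial gap $I$ has $\sigma(I,0)>t_1$.
\item $E(Y,s)$: $U(x,s)>3/4$ for all $x\in Y$.
\item $E(I,s)$: $U(x,s)>3/4$ on $I$, and $\sigma(I,s+1)>t_1$.
\end{itemize}
Markov's inequality gives $\Prob(E_0)\le1/2$. Also $\Prob(E(Y,s))=4^{-N}$ and $\sum_s\Prob(E(I,s))\le4^{-|I|}\cdot4|I|/\delta$. So these probabilities are each at most $1/2$ and have sum $O(N)$.

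All these events are increasing in $U$. Harris's inequality \cite{Ha} states that decreasing events of independent variables are positively correlated. Hence none of the events occurs with probability at least $\prod_E(1-\Prob(E))\ge e^{-O(N)}$.
\end{IEEEproof}

A cell without defectors never regains one. Suppose that, from every state, each cell loses all its defectors within $t$ steps with probability at least $p$. Then $\Prob(T_C>it)\le N^2e^{-pi}$, and so
\begin{equation}\label{restart}
\E\,T_C\le t(2+2\ln N)/p .
\end{equation}

\subsection{Survival of defectors}

The lower bounds use a block construction and a contour argument. These are standard methods for particle systems \cite{Du}; see \cite{MMVY} for exponential survival of the contact process on trees. The main work is to verify the block estimate for imitation dynamics near an arbitrary fixed set.

Fix a large integer $L$ and let $R=(2L+1)^2+10$. For a free node $z$, let $Q_z$ be the component of $z$ among the free nodes of $\Lambda(z,L)$. Call $z$ \emph{occupied} if $Q_z$ contains a defector, and \emph{vacant} otherwise. Call $z$ \emph{good} in either of the following situations.

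(H) The temptation is high, $Z$ is closed, and $z$ is free.

(L) The temptation is low, (A2) holds with $\theta$ sufficiently small in terms of $L$, and $\Lambda(z,R)$ contains no fixed node.

A process on $\Lambda(z,R)$ is \emph{admissible} if its nodes update independently given the past, its fixed nodes cooperate, and the free nodes of $\Lambda(z,R-2)$ obey \eqref{rate}. In situation (L) they must switch with probability exactly $\theta r(x)/4$. The remaining nodes are unconstrained. The restriction of the SEG to the box is admissible.

\begin{lemma}[Spreading of defectors]\label{spread}
For all large $L$ there is a time $T_0$, depending only on $L$ and $\delta$, with the following property. Let $z$ be good, and consider any admissible process in which $z$ or a free neighbor of $z$ is occupied at time $0$. Then $z$ is vacant at time $T_0$ with probability at most $\varepsilon=e^{-\kappa L}$. In situation (L), $\kappa$ and the required size of $L$ are absolute.
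\end{lemma}

The proof is in Appendices~\ref{appH} and~\ref{appL}. Put $b=20(4R+1)^2$, and fix $L$ so large that
\begin{equation}\label{small}
(40b)^3\varepsilon\le1/2 .
\end{equation}
In situation (L) this choice of $L$ is absolute, and it determines $\theta_0$.

\begin{lemma}[Exponential survival]\label{contour}
Let $H$ be a tree in the toroidal grid, or the planar grid. Suppose that its $h$ nodes are good and that all free nodes defect at time $0$. Then, for every integer $M\ge1$,
\[
\Prob(T_C\le MT_0)\le Mh\,2^{1-h/(3b)} .
\]
In particular, $\ln\E\,T_C=\Omega(h)$ once $h$ exceeds a constant.
\end{lemma}
\begin{IEEEproof}
For $z\in H$, call $(z,m)$ \emph{bad} if $z$ or a free neighbor of $z$ is occupied at time $mT_0$, and $z$ is vacant at time $(m+1)T_0$. Call a set $J$ of pairs \emph{separated} if, for each $m$, the boxes $\Lambda(z,R)$ with $(z,m)\in J$ are disjoint.

\textbf{Step 1}: We show that every separated set $J$ satisfies
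\begin{equation}\label{prod}
\Prob(\text{all pairs of $J$ are bad})\le\varepsilon^{|J|}.
\end{equation}
For a state $\eta$ on $\Lambda(z,R)$, let $V^z_{T_0}(\eta)$ be the indicator that $z$ is vacant. For $i<T_0$, let $V^z_i(\eta)$ be the maximum of $\E V^z_{i+1}$ over the admissible one-step laws from $\eta$. The maximizing laws define an admissible process. So Lemma~\ref{spread} gives $V^z_0\le\varepsilon$ whenever $z$ or a free neighbor is occupied.

During one period of length $T_0$, each $V^z_i$ is a supermartingale along the SEG. By (A1), so is a product of them over disjoint boxes. This bounds the conditional probability for one period, and conditioning on successive periods gives \eqref{prod}.

\textbf{Step 2}: Suppose that $T_C\le MT_0$. On the product graph $H\times\{0,\dots,M\}$, let $\xi(z,m)$ be the indicator that $z$ is vacant at time $mT_0$. Then $\xi=0$ on layer $0$ and $\xi=1$ on layer $M$. Consider the edges whose ends have different values of $\xi$. Link two such edges if they lie on a common $4$-cycle, and let $\Gamma$ be a connected class under this relation.

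The increments of $\xi$ on $\Gamma$, extended by zero to all other edges, sum to zero around every $4$-cycle. The $4$-cycles generate all cycles of the product graph. So these are the increments of an integer function $u_\Gamma$ that vanishes on layer $0$ and is constant on layer $M$. Since $\sum_\Gamma u_\Gamma=\xi$, we can fix $\Gamma$ such that $u=u_\Gamma$ is positive on layer $M$.

The difference $u-\xi$ is constant on each $4$-cycle containing an edge of $\Gamma$, hence on the set of all ends of edges of $\Gamma$. Every value of $u$ is taken at such an end. Therefore $u$ takes exactly the values $0$ and $1$, and $u=\xi$ at these ends.

\textbf{Step 3}: Let $m_2$ be the first layer in which $u=1$ at $2h/3$ or more nodes. Let $m_1$ be the last earlier layer in which $u=1$ at $h/3$ or fewer nodes. Let $\Gamma'$ consist of the edges of $\Gamma$ that lie in layer $m$, or join layers $m$ and $m+1$, for some $m_1\le m<m_2$.

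Write $s=|\Gamma'|=s_0+s_++s_-$. Here $s_0$ counts the edges within layers, and $s_+$ and $s_-$ count those along which $u$ increases and decreases in time. Then $s_+-s_-\ge h/3$, and each layer strictly between $m_1$ and $m_2$ contains an edge of $\Gamma'$. Hence
\begin{equation}\label{size}
s\ge h/3,\qquad s\ge m_2-m_1 .
\end{equation}
Let $\Phi$ be the set of bad pairs $(z,m)$, with $m_1\le m<m_2$, that are ends of edges of $\Gamma'$. The lower end of an increasing edge is bad, so $s_-\le s_+\le|\Phi|$. For an edge within a layer, let $(z,m)$ be its vacant end. Either this pair is bad, or the edge from $(z,m)$ to $(z,m+1)$ is a decreasing edge of $\Gamma'$. So $s_0\le4(|\Phi|+s_-)$, and
\begin{equation}\label{phi}
|\Phi|\ge s/10 .
\end{equation}

\textbf{Step 4}: From any subset of $\Phi$ of size at least $s/20$, we can greedily select a separated set $J$ of size $j=\lceil s/b\rceil\ge h/(3b)$. We count the possibilities for $J$.

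Take the ends of the edges of $\Gamma'$, the layers $m_1$ and $m_2$, and one vertical path between these layers. This set is connected. Indeed, $\Gamma$ meets layer $m_1$, so from any edge of $\Gamma'$ we can follow linked edges until one of the two layers is first reached. By \eqref{size} the set has at most $9s$ points, so a walk of length at most $18bj$ visits all of them.

List $J$ in the order of this walk. It is determined by its first point and by $j-1$ increments in $\mathbb Z^3$ of total $\ell^1$-length at most $18bj$. The number of possibilities is thus at most
\[
Mh\,2^{3j}\binom{18bj+3j}{3j}\le Mh\,(40b)^{3j}.
\]
Apply \eqref{prod} and \eqref{small}, and sum over $j\ge h/(3b)$. For the last assertion, take $M=\lfloor2^{h/(3b)}/(4h)\rfloor$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:high}}\label{pfhigh}

\textbf{Step 1} (four nodes): We show that, under either temptation,
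\begin{equation}\label{four}
\tau(4)\le e^{O(N^2)}.
\end{equation}
Let $Z$ be a $2\times2$ square, which is regular. If there is a defector, Lemma~\ref{fill} makes all free nodes defect within $O(N^2)$ steps with probability $e^{-O(N^2)}$.

Now enlarge the rectangle of cooperators as in \cite{CY}. Add one adjacent column at each step until two columns remain, and add these two together. Then do the same with rows. Each added defector has exactly one cooperating neighbor, which has at least two, so the defector is beaten. All other nodes are told to stay. This concerns $O(N)$ beaten nodes per step, and each has a neighbor with its own strategy, so it stays with probability at least $1/4$. The enlargement therefore has probability $e^{-O(N^2)}$, and \eqref{restart} gives \eqref{four}. This proves the upper bound for $k<4N$.

\textbf{Step 2} (parallel walls): Let $4N\le k<N^2$, $m=\lfloor k/(4N)\rfloor$ and $w=N/m$, so that $4\le w\le8N^2/k$. Fix $m$ pairs of adjacent rows, spaced as evenly as possible. Each cell is then a band whose height is between $2$ and $w$.

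Suppose a band contains a defector. At most $w$ uses of Lemma~\ref{local} put a defector in its bottom row, with probability $e^{-O(w)}$. Lemma~\ref{row} fills this row with defectors, with probability $e^{-O(N)}$. Lemma~\ref{fill}, with $\ell\le w$ and $|\partial G|=2N$, fills the band with probability $e^{-O(Nw)}$. Finally, turn its rows to cooperation one at a time, and the last two together. As in Step 1, this has probability $e^{-O(Nw)}$. The procedure takes $O(N)$ steps, so \eqref{restart} gives $\ln\tau(k)=O(Nw)=O(N^3/k)$.

\textbf{Step 3} (lower bound): Let $|Z|\le k<N^2$, and let all free nodes defect initially. If $Z$ is not closed, some free node is firm forever and $T_C=\infty$. So assume that $Z$ is closed. Every free node is then good.

Each free node has a free neighbor to its north or east. Following such steps shows that every cell meets all rows or all columns. In particular, every cell has at least $N$ nodes.

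Suppose there are $q$ cells. We may assume that at least $q/2$ of them meet all rows. Each row then contains at least $q/2-1$ fixed nodes, so $q\le2k/N+2$. The largest cell therefore has at least
\[
\max\Big\{N,\frac{N^2-k}{2k/N+2}\Big\}\ge\frac18\min\{N^2,N^3/k\}
\]
nodes. Apply Lemma~\ref{contour} to a spanning tree of this cell. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:low}}\label{pflow}

\textbf{Step 1} (a mesh of walls): For $k<4N$ the upper bound follows from \eqref{four}. Otherwise take $m$ and $w$ as in the previous proof. Fix $m$ evenly spaced pairs of adjacent rows and $m$ such pairs of columns, which uses at most $4mN\le k$ nodes. Each cell is a rectangle with both sides between $2$ and $w$.

If a cell contains a defector, Lemma~\ref{fill} fills it with defectors in $O(w)$ steps with probability $e^{-O(w^2)}$. Turn its rows to cooperation one at a time, and the last two together. The walls have thickness two, so every cooperator adjacent to the remaining rectangle has three cooperating neighbors. It therefore beats the adjacent defector, which has at most two. This stage also has probability $e^{-O(w^2)}$. By \eqref{restart}, $\ln\tau(k)=O(w^2+\ln\ln N)$, as required.

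\textbf{Step 2} (lower bound): Assume (A2) with $\theta\le\theta_0$. Let $|Z|\le k\le N^2/2$, and let all free nodes defect initially. By (F1) and (A1),
\[
\Prob(T_C\le t)\le(1-2^{-t})^{N^2/2}.
\]
So $\ln\E\,T_C=\Omega(\ln\ln N)$. This suffices when $N^2/k$ is bounded, and we may assume that $N^2/k$ exceeds a large constant.

At most $k'=(2R+1)^2k\le N^2/2$ nodes are not good. Let $h$ be the size of the largest component of good nodes in the planar grid. If $h\le N^2/2$, then by \eqref{iso} each component $W$ sends at least $|W|/\sqrt h$ edges to nodes that are not good. Hence $4k'\ge N^2/(2\sqrt h)$. In either case $h=\Omega(\min\{N^2,N^4/k^2\})$. Apply Lemma~\ref{contour} to a spanning tree of the largest component. \hfill$\square$

\section{Control Time of SEG with Moving Nodes}\label{moving}

Now let $Z=\emptyset$. After each update, a controller who knows the whole history sets at most $k$ nodes to cooperation. Let $\tau_{\rm mov}(k)$ be the infimum, over all such policies, of the worst-case value of $\E\,T_C$.

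\begin{theorem}[Control by moving nodes]\label{th:mov}
Assume \eqref{pd} and (A1). If the temptation is low, assume also (A2) with $\theta\le\theta_0$. Then
\[
\tau_{\rm mov}(k)=
\begin{cases}
e^{\Theta(N^2)},&4\le k\le\kappa N,\\
\Theta(N^2/k),&3N\le k\le N^2 .
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
The controller can hold a $2\times2$ square fixed, so the first upper bound follows from \eqref{four}. For $k\ge3N$ let $w=\lfloor k/N\rfloor-2\ge k/(4N)$. At time $t\ge1$, control column $0$ and columns $(t-1)w,\dots,tw$. By induction, columns $0,\dots,tw$ cooperate at time $t$. So $T_C\le\lceil N/w\rceil$.

For the lower bounds, start from total defection and repeat the proof of Lemma~\ref{contour} with $H$ the planar grid. Call $(z,m)$ \emph{touched} if the controller acts in $\Lambda(z,R)$ at a time in $(mT_0,(m+1)T_0]$. Setting $V^z_i$ to zero after such an action only decreases it. So \eqref{prod} holds for the event that all pairs of $J$ are bad and untouched.

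Steps 2 and 3 are deterministic and remain valid. By \eqref{iso}, each layer strictly between $m_1$ and $m_2$ contains at least $N/2$ edges of $\Gamma'$. Hence
\[
s\ge N^2/3,\qquad s\ge(m_2-m_1)N/3 .
\]
At most $kT_0(2R+1)^2(m_2-m_1)$ pairs of $\Phi$ are touched. This number is at most $s/20$ if $k\le\kappa N$ or if $kM\le\kappa N^2$. In both cases \eqref{phi} leaves at least $s/20$ untouched bad pairs, and Step 4 gives
\[
\Prob(T_C\le MT_0)\le MN^2\,2^{1-N^2/(3b)}.
\]
For $k\le\kappa N$ take $M=e^{\Omega(N^2)}$ as before. For $k\ge3N$ take $M=\lfloor\kappa N^2/k\rfloor$, or use $T_C\ge1$ if this is zero.
\end{IEEEproof}

\begin{remark}
The scale $N$ is the order of the cutwidth of the grid. The role of cutwidth in dynamic control, and the use of a sweeping policy, are known for epidemics \cite{DOT1,DOT2}. Lemma~\ref{spread} is what brings this picture to imitation dynamics.
\end{remark}

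\section{Concluding Remarks}\label{concl}

A deadline changes the answer to the MACC problem for the prisoner's dilemmas \eqref{pd}. Under high temptation, four fixed cooperators need time $e^{\Theta(N^2)}$, and every proper fixed set needs time $e^{\Omega(N)}$. Under low temptation, $O(N^2/\sqrt{\ln N})$ fixed nodes achieve polynomial time, and this order is necessary for a small constant imitation probability.

We have not proved the low-temptation lower bound for other rules. The difficulty is that a $2\times2$ square of defectors can then vanish in one step with a probability that is not small. The constants in the exponents, and the behavior of $\tau_{\rm mov}(k)$ between $\kappa N$ and $3N$, also remain to be determined.

\appendices

\section{Proof of Lemma~\ref{spread} under High Temptation}\label{appH}

Put $n=(2L+1)^2$, and let $z'$ be $z$ or a free neighbor of $z$.

\textbf{Step 1}: An occupied $z'$ becomes vacant in one step with probability at most $4^{-L}$. This is clear if $Q_{z'}$ contains a firm defector. Otherwise every defector of $Q_{z'}$ has at least three defecting neighbors. From one of them we can then walk $L$ steps through defectors, each step in one of the two directions toward the corner of $\Lambda(z',L)$ farthest from the start. So $Q_{z'}$ has more than $L$ defectors, and (F2) gives the bound.

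\textbf{Step 2}: We construct rectangles $\{z\}=A_0\subseteq A_1\subseteq\cdots$ by cycling through the directions east, north, west and south. At stage $j$, let $I_j$ be the row or column segment just outside the corresponding side of $A_{j-1}$. If $I_j\subseteq Z$, call the stage \emph{blocked} and put $A_j=A_{j-1}$. Otherwise put $A_j=A_{j-1}\cup I_j$.

Every row and column of $A_j$ contains a free node. By induction, $A_{4i}$ contains every node joined to $z$ by a free path of length at most $i$. Hence $Q_{z'}\subseteq A_{4n}$. Define the \emph{level} of a state as the least $j$ such that $A_j$ contains a defector. If $z'$ is occupied, the level is at most $4n$.

\textbf{Step 3}: From level $j\in[1,4n]$, a lower level is reached within $t_0=O(n)$ steps with probability at least $\kappa_1=\kappa_1(\delta)>0$.

To see this, suppose that $I_j$ lies to the east, and let $x\in I_j$ defect. Let $y$ be a free node in the easternmost column of $A_{j-1}$, as close to $x$ as possible. Let $x'\in I_j$ be the eastern neighbor of $y$. Each node of the segment from $x$ to $x'$, other than $x'$, has a fixed western neighbor. Since $x$ is free and $Z$ is closed, the whole segment is free.

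Until $x'$ defects, the defector of the segment closest to $x'$ is firm, and it converts the next node with probability at least $\delta/4$ per step. So $x'$ defects at some time within $O(n)$ steps with probability at least $1/2$. Lemma~\ref{local} then makes $y$ defect with probability bounded below.

\textbf{Step 4}: From level $j\ge1$, the level increases in one step with probability at most $4^{-|I_j|}$, and it cannot increase if stage $j+1$ is blocked.

Indeed, each defector of $I_j$ has a cooperating neighbor in $A_{j-1}$. If $I_j$ also contains a cooperator, one of its defectors is firm. Otherwise all $|I_j|$ nodes must switch together. In the latter case, if stage $j+1$ is blocked, an end node of $I_j$ has a fixed neighbor in $I_{j+1}$ and is firm.

\textbf{Step 5}: Call $j$ \emph{risky} if stages $j$ and $j+1$ are both unblocked and $|I_j|\le5\log_4n$. If $I_j$ is a column, then $|I_j|$ is the height of $A_j$, and an unblocked stage $j+1$ increases this height. The same holds for rows and widths. So there are at most $10\log_4n$ risky levels.

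From a risky level, a lower level is reached within $t_0$ steps with probability at least $\kappa_1$. From any other level, Steps 3 and 4 show that a lower level is reached within $nt_0$ steps with probability at least
\[
1-nt_0\,n^{-5}-(1-\kappa_1)^n=1-O(n^{-3}).
\]
Hence, whenever $z'$ is occupied, $z$ defects at some time in the next $4n^2t_0$ steps with probability at least $\frac12\kappa_1^{10\log_4n}\ge n^{-K}$.

Let $T_0$ consist of $\lceil n^{K+1}\rceil$ such intervals. The probability that $z'$ stays occupied while $z$ never defects is at most $e^{-n}$. Once $z$ defects, it is occupied. By Step 1, applied to $z'$ and to $z$, the node $z$ is vacant at time $T_0$ with probability at most $e^{-n}+2T_04^{-L}$. Since $T_0$ is polynomial in $L$, the lemma follows. \hfill$\square$

\section{Proof of Lemma~\ref{spread} under Low Temptation}\label{appL}

All constants in this appendix are absolute, unless marked with the subscript $L$. Recall that a cooperator beats an adjacent defector exactly when it has more cooperating neighbors. Corners of a cluster of defectors can now be removed. We therefore correct the distance from $z$ to the nearest defector by a bonus that rewards favorable local patterns.

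\textbf{Step 1} (a potential): Let $v=(v_1,v_2)$ be a unit vector with $v_1\ge v_2>0$, and put
\[
a=\min\{v_1/v_2,3\},\quad f=0.4+\tfrac a4,\quad g=0.55-\tfrac a{12}.
\]
Then $0.3\le g<0.47$ and $0.65\le f\le1.15$. The \emph{bonus} $b_v(x)$ of a defector $x$ is $v_2$ times the first applicable weight in this list:
\begin{itemize}
\item $f$, if both vertical neighbors of $x$ cooperate;
\item $0.65$, if both horizontal neighbors of $x$ cooperate;
\item $g$, if $x+(-1,1)$ or $x+(1,-1)$ defects;
\item $0$ otherwise.
\end{itemize}
Put $b_v=0$ if $v_2=0$. If $v_1=v_2$, then $f=0.65$, so the definition is invariant under exchanging the axes. It therefore extends by lattice symmetry to all unit vectors $v$. It is Lipschitz in $v$, and $0\le b_v<1$.

Give a defector $x\ne z$ the \emph{score} $b_{v(x)}(x)-|x-z|$, where $|\cdot|$ is the Euclidean norm and $v(x)=(z-x)/|z-x|$. A defector at $z$ has score $0$. Let $\Psi$ be the largest score in $\Lambda(z,4L)$, or $-\infty$ if that box has no defector. Let $\rho$ be $-\Psi$ truncated to $[L/2,3L]$, and let $\rho^y$ be its value after the single node $y$ switches.

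\textbf{Step 2} (drift): Put $\lambda=1/3000$. We show that if $L/2+4\le\rho<3L$, then
\begin{equation}\label{drift}
\sum_y r(y)\big(e^{\lambda(\rho^y-\rho)}-1\big)\le O(1/L).
\end{equation}
Place a defector $x$ of largest score at the origin. Orient the axes so that $v=v(x)$ satisfies $v_1\ge v_2\ge0$, and write
\begin{gather*}
\nE=(1,0),\quad\nN=(0,1),\quad\nW=(-1,0),\quad\nS=(0,-1),\\
\nP=(-1,1),\quad\nQ=(1,-1).
\end{gather*}
Up to a common additive constant and an error $O(1/L)$, a defector $y$ at bounded distance from $x$ has score $\langle v,y\rangle+b_v(y)$. Only switches in $\Lambda(x,1)$ can lower $\Psi$.

Let $K_0$ be a large constant. If $v_2\le K_0/L$, the bonuses near $x$ are $O(1/L)$ and $\nE$ cooperates. If $x$ can switch, then $\nN$ or $\nS$ defects by (F1). So every possible switch lowers $\Psi$ by $O(1/L)$ at most, and \eqref{drift} holds.

Now let $v_2>K_0/L$. Since $a-f\ge0.35$ and $2-f\ge0.85$, maximality shows that $\nE$, $(1,1)$, $(2,0)$ and $(0,2)$ cooperate. So does $\nN$: by definition if $x$ has weight $f$, and by maximality otherwise.

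In each case below we list at most four switches. For each we give a \emph{gain} $\Delta_y\in[-3,3]$ such that the switch changes $\Psi$ by at least $v_2\Delta_y-O(1/L)$. A gain is obtained by evaluating the score of one defector after the switch. No possible unlisted switch lowers the score of $x$. We verify that
\begin{equation}\label{lin}
\Sigma:=\sum_{y\text{ listed}}r(y)\Delta_y\ge0.05 .
\end{equation}

\emph{Case I: $x$ has weight $f$.} Then $\nS$ cooperates and $r(x)=0$.
\begin{itemize}
\item Node $\nE$. If $\nQ$ cooperates, $r(\nE)=1$, and $\nE$ acquires weight $f$, so the gain is $a$. If $\nQ$ defects, it beats $\nE$, so $r(\nE)=2$, with gain $a-f$.
\item Node $\nN$. If $\nP$ cooperates, $r(\nN)=1$, with gain $1.65-f$. Otherwise $r(\nN)\in\{1,2\}$, with gain $1-f$. Either way the contribution is at least $\mu=\min\{1-f,2-2f\}$.
\item Node $\nS$. If $\nQ$ cooperates, $r(\nS)\le3$, with gain $-f$, or $g-f$ if $\nP$ defects. If $\nQ$ defects, $r(\nS)\le4$, and the score of $\nQ$ gives the gain $-0.19\le a-1+g-f$.
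\end{itemize}
Note that $\mu\ge-0.3$ and $\mu\ge0.85-a/2$. If $\nP$ and $\nQ$ cooperate, $\Sigma\ge a+1.65-4f=0.05$. If only $\nP$ defects, $\Sigma\ge a+\mu-3(f-g)=0.45+\mu\ge0.15$. If $\nQ$ defects, $\Sigma\ge2(a-f)+\mu-0.76\ge a-0.71$.

\emph{Case II: the second weight applies.} Then $\nW$ cooperates, $\nS$ defects and $r(x)=0$.
\begin{itemize}
\item Node $\nE$. Here $r(\nE)\ge1$, with gain $1$ if $\nQ$ cooperates, and with gain $a-0.65$ in any case.
\item Node $\nN$. If $\nP$ cooperates, $r(\nN)=1$, with gain $1$. Otherwise $\nP$ beats $\nN$, so $r(\nN)=2$, with gain $0.35$.
\item Node $\nW$. Here $r(\nW)\le4$, and $r(\nW)\le3$ if $\nP$ cooperates. The gain is $-0.65$, or $g-0.65$ if $\nP$ or $\nQ$ defects.
\end{itemize}
If $\nP$ and $\nQ$ cooperate, $\Sigma\ge2-1.95=0.05$. If only $\nQ$ defects, $\Sigma\ge1.35-3(0.65-g)\ge0.3$. If $\nP$ defects, $\Sigma\ge a+0.05-4(0.65-g)=2a/3-0.35>0.3$.

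\emph{Case III: $x$ has weight $g$.} Then $\nW$ and $\nS$ defect. We may assume that $\nP$ defects. Indeed, if $\nQ$ defects, maximality forces $v_1-v_2=O(1/L)$. We can then replace $v$ by the diagonal direction, within the allowed error, and exchange the axes.

The node $\nN$ has exactly two cooperating neighbors. If $\nP$ has at least two, then $r(\nN)=2$ and $r(\nP)\le1$. Otherwise $r(\nN)=r(\nP)=1$, and $(-1,2)$ defects. The gains of $\nN$ and $\nP$ are $1-g$ and $-g$. If $\nQ$ defects, then $r(x)=0$ and $\Sigma\ge1-2g>0.05$.

Suppose that $\nQ$ cooperates, so that $r(x)=1$. After $x$ switches, $\nS$ has weight at least $g$. Using the scores of $\nS$, of $\nP$ and, when $r(\nN)=1$, of $(-1,2)$, we may take
\[
\Delta_x=
\begin{cases}
-\min\{1,\,a+g-1\},&r(\nN)=2,\\
-\min\{1,\,a+g-2\},&r(\nN)=1.
\end{cases}
\]
If $v_1/v_2>3$, both values equal $-1$ and only $\nS$ is used. Moreover, one of the adjacent nodes $\nS,\nQ$ beats the other. The switch of the beaten one has gain $\nu=\min\{f-g,a-1\}\ge0$. Therefore
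\[
\Sigma\ge r(\nN)(1-g)-g+\nu+\Delta_x .
\]
If $\nu=a-1$, this is at least $2-4g>0.1$. If $\nu=f-g$, it equals
\[
\max\{\tfrac{7a}{12}-0.8,\ 0.65-\tfrac a3\}\quad\text{or}\quad
\max\{\tfrac a2-1.25,\ 1.2-\tfrac{5a}{12}\},
\]
for $r(\nN)=2$ and $r(\nN)=1$ respectively. Splitting the range of $a$ at $1.6$ and at $2.7$ respectively shows that both exceed $0.05$.

\emph{Case IV: $x$ has weight $0$.} Then $\nW$ and $\nS$ defect, $\nP$ and $\nQ$ cooperate, and $r(x)=2$. The score of $\nS$ gives $\Delta_x=g-1$. One of $\nW,\nP$ is beaten, and its switch has gain $g$. Put $y=(1,-2)$. There are four possibilities.
\begin{itemize}
\item $\nQ$ beats $\nS$. Then the switch of $\nS$ has gain $f$.
\item $\nS$ beats $\nQ$, and $y$ cooperates. Then $\nQ$ acquires weight $f$ on switching, so it has gain $f$.
\item $\nS$ beats $\nQ$, and $y$ is a defector with at least two cooperating neighbors. Then $y$ also beats $\nQ$, so $\nQ$ contributes at least $2(a-1+g)\ge f$.
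\item $\nS$ beats $\nQ$, and $y$ is a defector whose only cooperating neighbor is $\nQ$. Then $(2,-2)$ defects, and its score lets us take $\Delta_x=0$.
\end{itemize}
In the first three, $\Sigma\ge3g+f-2=0.05$. In the last, $\Sigma\ge g$.

This proves \eqref{lin}. The listed values $r(y)$ sum to at most $16$, and $e^{-t}-1\le-t+t^2$ for $|t|\le1$. So the left side of \eqref{drift} is at most
\[
-0.05\lambda v_2+144\lambda^2v_2^2+O(1/L)\le O(1/L).
\]

\textbf{Step 3} (discrete time): If $\rho<L/2+4$, only nine nodes can raise $\rho$ by switching, and by (F1) each possible switch raises it by at most $2$. If $\rho=3L$, it cannot rise. So in every state
\[
\sum_y r(y)\big(e^{\lambda\rho^y}-e^{\lambda\rho}\big)\le K\big(e^{\lambda\rho}/L+e^{\lambda L/2}\big).
\]
In one step, $y$ is the only node of $\Lambda(z,4L+1)$ to switch with probability $\theta r(y)/4+O_L(\theta^2)$. Two or more of these nodes switch with probability $O_L(\theta^2)$.

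Call $\ell=\lceil1/\theta\rceil$ steps a \emph{round}, and let $\rho'$ be the value of $\rho$ after one round. If $\theta$ is small in terms of $L$, iterating the one-step bound gives
\begin{equation}\label{round}
\E e^{\lambda\rho'}\le(1+K/L)e^{\lambda\rho}+Ke^{\lambda L/2}.
\end{equation}

\textbf{Step 4} (progress): We show that $\Prob(\rho'\le\rho-1)\ge\kappa_2>0$ if $L/2+4\le\rho<3L$. Use the coordinates of Step 2, and consider in turn the pairs $(0,1),(1,1)$ and $(0,-1),(1,-1)$. If the left node of a pair defects and the right node cooperates, let the beaten one switch. Afterwards $x$ has at least as many cooperating neighbors as $\nE$, so it beats $\nE$.

Thus at most three successive switches make the eastern neighbor of a defector defect. At most twelve switches then make $(4,0)$ defect. For large $L$ this node is closer to $z$ than $x$ by more than $2$, so $\rho$ falls by at least $1$.

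Let $j\le12$ be the number of these switches. The probability that they occur in order at distinct times of the round, with no other switch in $B(x,7)$, is at least
\[
\binom{\ell}{j}(\theta/4)^j(1-\theta)^{|B(x,7)|\ell}\ge\kappa_2 .
\]

\textbf{Step 5} (conclusion): Let $Y=e^{\lambda(\rho'-\rho)/2}$, so that $2Y=1+Y^2-(1-Y)^2$. Inequality \eqref{round} bounds $\E Y^2$ from above, and Step 4 bounds $\E(1-Y)^2$ from below. Hence there are constants $\kappa_3,K_1>0$ such that, for large $L$, we have $\E Y\le1-\kappa_3$ whenever $L/2+K_1\le\rho<3L$. For $\rho<L/2+K_1$ use \eqref{round} and Jensen's inequality. Together these give
\[
\E e^{\lambda\rho'/2}\le(1-\kappa_3)e^{\lambda\rho/2}+Ke^{\lambda L/4}\quad\text{if }\rho<3L .
\]
Let $T_0=L^2\ell$, and let $\rho_i$ be the value of $\rho$ after $i$ rounds. The hypothesis of the lemma gives $\rho_0\le\sqrt2(L+1)\le2L$. By induction,
\[
\E\big[e^{\lambda\rho_i/2};\ \rho_0,\dots,\rho_{i-1}<3L\big]
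\le(1-\kappa_3)^ie^{\lambda L}+Ke^{\lambda L/4}.
\]
By Markov's inequality, $\rho_i=3L$ for some $i\le L^2$ with probability $O(L^2e^{-\lambda L/2})$. The probability that this does not happen and that $\rho_{L^2}>L-1$ is $O(e^{-\lambda L/4})$. Outside these events, a defector lies within distance $L$ of $z$ at time $T_0$, so $z$ is occupied. \hfill$\square$

\end{document}
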